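\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\pen}{\mathrm{pen}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\LARGE\bfseries Optimal rates for projection pursuit estimates which select among least squares fits with fixed even convex penalties}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Braun, Kohler and Krzy\.zak (2019) estimate a sum of $r$ ridge functions of smoothness $p$ in $d$ variables by solving many ridge regression problems with data-independent inner weights and keeping the best fit. We determine how much can be gained from other networks and other penalties. We allow $I$ least squares problems with arbitrary features and arbitrary even convex penalties, chosen independently of the data, followed by any rule for tuning and selection and by truncation. For $d\ge2$, $p>1/2$ and $I\le n^{r(d-1)/(2p+1)}$, the smallest possible worst-case $L_2$ error, with no assumption on the design distribution on a cube, has the exact order
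\[
n^{-\frac{2p+d-1}{2p+2d-1}}\cdot I^{-\frac{2p-1}{r(2p+2d-1)}}.
\]
Thus the univariate rate requires of the order of $n^{r(d-1)/(2p+1)}$ such problems, and this number suffices. For $p<1/2$ one problem suffices. For a single deterministic problem with continuous features and no truncation, the lower bound holds for every convex penalty, even or not.

\section{Introduction}

Fitting a neural network by least squares is a nonconvex problem. Once the inner weights are frozen, fitting the output layer with a convex penalty is a convex one. A natural way to obtain a computable estimate is therefore to solve several such convex problems and to keep the best solution. In this article we ask how many of them are needed.

We work in nonparametric regression with random design. Let $(X,Y)$, $(X_1,Y_1)$, \dots, $(X_n,Y_n)$ be independent and identically distributed with values in $\R^d\times\R$. An estimate $m_n$ of $m(x)=\EXP\{Y|X=x\}$ is computed from the last $n$ pairs and is judged by its $L_2$ error
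\[
\int|m_n(x)-m(x)|^2\PROB_X(dx).
\]

\begin{definition}
Write $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. We call $g:\R\to\R$ \textbf{$(p,C)$-smooth} if $|g^{(q)}(u)-g^{(q)}(v)|\le C|u-v|^s$ for all $u,v$ and $\|g^{(j)}\|_\infty\le C$ for $j=0,\dots,q$.
\end{definition}

For $d$-variate functions of smoothness $p$ the optimal rate is $n^{-2p/(2p+d)}$ (Stone (1982)). In the projection pursuit model of Friedman and Stuetzle (1981),
\begin{equation}\label{model}
m(x)=\sum_{l=1}^r g_l(a_l^Tx),\qquad \|a_l\|=1,\quad g_l\ (p,C)\text{-smooth},
\end{equation}
nonlinear least squares attains the univariate rate $n^{-2p/(2p+1)}$ up to a logarithmic factor (Gy\"orfi et al.\ (2002), Section 22.3). Braun, Kohler and Krzy\.zak (2019) obtained this rate, again up to a logarithmic factor and for any bounded design, by linear algebra alone. They draw the directions at random, fix all inner weights of a network accordingly, and compute the output weights by ridge regression. After about $(\log n)^2n^{rd/(2p+1)}$ repetitions they truncate the fit with the smallest empirical risk. For $r=1$, Ga\"iffas and Lecu\'e (2007) had earlier aggregated univariate estimates over a grid of directions.

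One may hope to avoid the repetitions by putting all directions into one wide network and letting a lasso, a group lasso or a better penalty find the right ones. Convex networks of this kind were analyzed by Bach (2017). Parhi and Nowak (2023) showed that they attain, up to logarithms, the rate $n^{-(d+3)/(2d+3)}$, which is optimal on the convex hull of ReLU units. This says nothing about the best rate on the much smaller model (\ref{model}). Linear estimates have the same maximal risk on a class and on its convex hull (see, e.g., Hayakawa and Suzuki (2020)), but convex penalties are used precisely because they can do better on sparse targets.

The closest lower bounds for penalized estimates that we know concern linear models. Foygel and Srebro (2011) gave a design on which the lasso has only the slow rate $n^{-1/2}$. Zhang, Wainwright and Jordan (2017) extended this to local minimizers for coordinate-separable penalties, which may be nonconvex and may depend on the design. Bellec (2017) developed general lower bounds for a given convex penalty and evaluated them for the lasso. Celentano and Montanari (2022) proved gaps between convex penalties and the Bayes risk for Gaussian designs. Selection from a library of linear spaces appears in approximation theory as the nonlinear Kolmogorov width of Temlyakov (1998). These results do not yield a rate for (\ref{model}) when features and penalties are arbitrary and many penalties compete.

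Our first main result gives such a rate. For $d\ge2$ and $p>1/2$ set
\[
I_n^*=n^{\frac{r(d-1)}{2p+1}},\qquad
\delta_n(I)=n^{-\frac{2p+d-1}{2p+2d-1}}\,I^{-\frac{2p-1}{r(2p+2d-1)}}
=n^{-\frac{2p}{2p+1}}\left(\frac{I_n^*}{I}\right)^{\frac{2p-1}{r(2p+2d-1)}}.
\]
We show that every estimate built from $I\le I_n^*$ least squares problems with data-independent features and even convex penalties has worst-case error at least of order $\delta_n(I)$. The worst case is taken over the model (\ref{model}) and all designs on a cube. The bound holds even if an oracle chooses the problem and the regularization parameter. Our second result shows that $\delta_n(I)$ is attained, with no logarithmic factor. Our third result removes the evenness assumption for one deterministic, untruncated problem with continuous features.

The idea of the lower bound is as follows. Each penalty ranks the functions of the model by the level at which it first contains a rough approximation of them. A random function is not among the very first in any of the $I$ rankings. Every sublevel set which approximates it therefore approximates ridge functions in many other directions too. We put most of the design on the zero set of the random function. There, averages of the other ridge functions fit a fixed proportion of the noise. So each fit is either too strongly regularized or overfits. Making the target small on the design but expensive for the penalty is also the mechanism of the slow rate examples above, and the averaging is a form of Maurey's argument (Pisier (1981)).

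We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbf 1$ for the identity matrix. For $f\in\R^k$ we set $|f|_1=\frac1k\sum_i|f_i|$ and $|f|_2=\|f\|/\sqrt k$. Truncation is denoted by $T_\beta y=\max\{-\beta,\min\{y,\beta\}\}$. The positive constants $c,c_1,c_2,\dots$ and those implicit in $\asymp$ depend only on $p,C,d,r$, and $c$ may change from line to line.

Section \ref{se2} contains the definition of the estimates and the first two results, and Section \ref{se3} the third. All proofs are in Section \ref{se4}.

\section{Selection among regularized least squares estimates}\label{se2}

Throughout, $d\ge2$, $r\in\N$ and $p,C>0$ are fixed. Let $\M$ be the set of functions (\ref{model}). Let $\PP$ be the class of distributions of $(X,Y)$ with
\[
X\in[-1,1]^d,\qquad m\in\M,\qquad \EXP\{\exp((Y-m(X))^2/4)\,|\,X\}\le2\quad\text{a.s.}
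\]
Standard normal noise satisfies the last condition.

\subsection{Definition of the estimates}

A \emph{problem} consists of finitely many measurable functions $B_1,\dots,B_J:[-1,1]^d\to\R$, called features, and a convex penalty $\pen:\R^J\to[0,\infty]$. The features may be the outputs of the last hidden layer of any network with fixed inner weights, and $J$ is unrestricted. The problem is \emph{even} if $\pen(-\alpha)=\pen(\alpha)$ for all $\alpha$.

Write $f_\alpha=\sum_j\alpha_jB_j$. We call $f_{\hat\alpha}$ a \emph{fit} of the problem if $\pen(\hat\alpha)<\infty$ and
\[
\sum_{i=1}^n|Y_i-f_{\hat\alpha}(X_i)|^2\le\sum_{i=1}^n|Y_i-f_\alpha(X_i)|^2
\quad\text{whenever }\pen(\alpha)\le\pen(\hat\alpha).
\]
For every $\lambda\ge0$, each minimizer of
\[
\frac1n\sum_{i=1}^n|Y_i-f_\alpha(X_i)|^2+\lambda\cdot\pen(\alpha)
\]
over $\{\pen<\infty\}$ is a fit. So is each least squares solution under a constraint $\pen(\alpha)\le v$.

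\begin{definition}\label{de2}
An \textbf{estimate with $I$ repetitions} uses at most $I$ even problems. These may depend on $n$ and on auxiliary randomness, but are independent of the data. The estimate is $m_n=T_\beta\hat f$, where $\hat f$ is a fit of one of the problems and $\beta\in[1,\infty]$. Both $\hat f$ and $\beta$ may be selected by any measurable rule.
\end{definition}

The projection pursuit estimate of Braun, Kohler and Krzy\.zak (2019) has this form, with $\pen(\alpha)=\|\alpha\|^2$. So do its variants with any fixed norm or seminorm as penalty and with $\lambda$ chosen by cross-validation.

\subsection{A lower bound}

\begin{theorem}\label{th1}
Let $p>1/2$. There are $c_1>0$ and $n_0$, depending only on $p,C,d,r$, such that for $n\ge n_0$ and $1\le I\le I_n^*$ every estimate with $I$ repetitions satisfies
\[
\sup_{(X,Y)\in\PP}\EXP\int|m_n(x)-m(x)|^2\PROB_X(dx)\ge c_1\cdot\delta_n(I).
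\]
This remains true if the noise is standard normal and independent of $X$, and if the rule selecting $\hat f$ and $\beta$ knows the distribution of $(X,Y)$.
\end{theorem}

\noindent\textbf{Remark 1.} The unfavorable designs are discrete and change with $n$. The theorem makes no assertion about one fixed distribution, or about designs with a density bounded away from zero. It does not cover penalties which depend on $X_1,\dots,X_n$, such as the lasso with empirically standardized features.

\subsection{Rate of convergence}\label{se23}

Set $\epsilon=n^{-p/(2p+1)}$. Distances between functions in this subsection refer to the supremum norm on $[-1,1]^d$. Take an $\epsilon$-net of $\M$ of smallest cardinality and approximate each member within $\epsilon$ by a sigmoidal network (Cybenko (1989)). Let $\Sp$ be the finite set of these networks.

Cover the unit sphere by at most $\lfloor I^{1/r}\rfloor$ caps of radius $\varrho=c_2I^{-1/(r(d-1))}$. There are at most $I$ ordered $r$-tuples $t$ of caps. Let $\M_t$ consist of the functions (\ref{model}) with $a_l$ in the $l$-th cap of $t$, and let $\Sp_t$ consist of the elements of $\Sp$ within distance $2\epsilon$ of $\M_t$. For each $t$ solve the least squares problem with features $\Sp_t$ under the constraint $\sum_j|\alpha_j|\le1$. Let $m_n$ be a solution with the smallest empirical risk. This is an estimate with $I$ repetitions.

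\begin{theorem}\label{th2}
For sufficiently large $n$ this estimate satisfies
\[
\sup_{(X,Y)\in\PP}\EXP\int|m_n-m|^2d\PROB_X\le c_3\cdot
\begin{cases}
\delta_n(I)&\text{if }p>1/2,\ 1\le I\le I_n^*,\\
n^{-1/2}\log n&\text{if }p=1/2,\ I=1,\\
n^{-2p/(2p+1)}&\text{if }p<1/2,\ I=1.
\end{cases}
\]
\end{theorem}

\noindent\textbf{Remark 2.} Let $p>1/2$. With $\lfloor I_n^*\rfloor$ repetitions we obtain the rate $n^{-2p/(2p+1)}$, which no estimate can improve (Stone (1982)). Conversely, by Theorem \ref{th1}, a uniform bound of order $(\log n)^3n^{-2p/(2p+1)}$ forces
\[
I\ge c\cdot I_n^*\cdot(\log n)^{-3r(2p+2d-1)/(2p-1)}.
\]
So within Definition \ref{de2} the exponent $rd/(2p+1)$ of Braun, Kohler and Krzy\.zak (2019) can be lowered to $r(d-1)/(2p+1)$ and no further. With $I=n^2$ repetitions, the best exponent of convergence tends to $1/2$ as $d\to\infty$, for any fixed $p>1/2$ and $r$. We count problems here, not operations: the sets $\Sp_t$ are very large.

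\section{Extension to penalties which are not even}\label{se3}

Sign constraints and penalties centered at a nonzero function are not even. For one problem they do not help either.

\begin{theorem}\label{th3}
Let $p>1/2$. There are $c_4>0$ and $n_0$, depending only on $p,C,d,r$, with the following property. Let $n\ge n_0$ and consider one deterministic problem with continuous features and an arbitrary convex penalty. Then there is a distribution in $\PP$, whose regression function is a single ridge function, such that with probability at least $1/2$ every fit $\hat f$ satisfies
\[
\int|\hat f(x)-m(x)|^2\PROB_X(dx)\ge c_4\cdot n^{-\frac{2p+d-1}{2p+2d-1}}.
\]
\end{theorem}

\noindent\textbf{Remark 3.} For $p=2$ the exponent is $(d+3)/(2d+3)$. Thus the rate which Parhi and Nowak (2023) found for a whole convex hull is already forced by single ridge functions. We do not know whether evenness can be dropped from Theorem \ref{th1} in general.

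\section{Proofs}\label{se4}

We use the inequalities of Chernoff, Hoeffding and McDiarmid, Gaussian concentration and Dudley's entropy bound as in Boucheron, Lugosi and Massart (2013).

For $p>1/2$ and $1\le I\le I_n^*$ put
\[
M=\left\lceil(I^{2/r}n)^{1/(2p+2d-1)}\right\rceil .
\]
Then $n^{1/(2p+2d-1)}\le M\le2n^{1/(2p+1)}$ and $M^{d-1}\ge I^{1/r}$. Let $D$ be an integer, specified later, with $M^{d-1}/(8I^{1/r})\le D\le2M^{d-1}/I^{1/r}$, and put $k=DM$. Then
\begin{equation}\label{par}
\frac kn\asymp\frac{M^{1/2-p}}{\sqrt n}\asymp\delta_n(I),\qquad
\frac{kD}{n}\asymp M^{-2p},\qquad
\frac{k^2}{n}\asymp M^{1-2p}.
\end{equation}
Note that $\log I\le c\log n$, whereas $M$ is at least a fixed power of $n$. All $o(\cdot)$ terms below are uniform in $I$ and in the problems.

\subsection{Ridge functions on a finite design}

Let $\varphi$ be the $d$-th derivative of $\exp(-1/(u(1-u)))1_{(0,1)}(u)$, normalized by $\|\varphi\|_\infty=1$. It is analytic on $(0,1)$ and has integral zero, so it changes sign at an isolated zero $u_0\in(0,1)$. With $e(u)=\exp(2\pi iu)$, its Fourier transform $\hat\varphi(v)=\int\varphi(u)e(-uv)du$ satisfies
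\begin{equation}\label{ft}
|\hat\varphi(v)|\le c\min\{|v|^d,|v|^{-2}\}.
\end{equation}
For $j=0,\dots,M-1$ let $\varphi_j(u)=\sum_{\nu\in\Z}\varphi(u-j-\nu M)$. At each $u$ at most one of these functions is nonzero. Fix
\[
\gamma=\frac12\int\varphi^2\le\frac12,\qquad w=\frac{\gamma}{8r},\qquad\eta=\frac{w\gamma}{112r}.
\]
We write $x=(y,z)$ with $y\in\R$ and $z\in\R^{d-1}$. The next lemma provides $DM$ points on which the ridge functions from \emph{any} $D$ directions are well spread out.

\begin{lemma}\label{le1}
There is $K\ge1$, depending only on $d$ and $r$, such that the following holds for all large $M$. Let $\B\subset\Z^{d-1}\setminus\{0\}$ have at most $M^{d-1}$ elements. Then there are points $(y_i,z_i)\in[0,1]^d$, $i=1,\dots,k$, with $My_i\in u_0+\Z$ and distinct $z_i$, for which the $k\times M$ matrices
\[
H_b=\big(\varphi_j(My_i+b^Tz_i)\big)_{i,j}\qquad(b\in\B)
\]
have these properties:

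\noindent\textbf{a)} $\|H_b\|_F^2\ge\gamma k$.

\noindent\textbf{b)} Every column of $H_b$ has at most $k/\sqrt M$ nonzero entries.

\noindent\textbf{c)} For any distinct $b_1,\dots,b_D\in\B$ we can write $(H_{b_1},\dots,H_{b_D})=U+R$ with $\|U\|_{op}\le K\sqrt D$ and $\|R\|_F\le\eta\sqrt{kD}$.
\end{lemma}

\noindent\textbf{Proof.} Draw the points independently, with $y=(V+u_0)/M$, where $V$ is uniform on $\{0,\dots,M-1\}$, and with $z$ uniform on $[0,1]^{d-1}$ and independent of $V$. The $z_i$ are distinct almost surely. For $b\ne0$ the variable $My+b^Tz$ is uniform modulo $M$.

Hence $\|H_b\|_F^2$ is a sum of $k$ independent variables in $[0,1]$ with mean $2\gamma$, and a) fails with probability at most $M^{d-1}\exp(-2\gamma^2k)$. The number of nonzero entries of a column is binomial with mean at most $D$. So for large $M$, b) fails with probability at most $M^d2^{-D\sqrt M}$.

For c) fix $b_1,\dots,b_D$ and let $H=(H_{b_1},\dots,H_{b_D})$. Let $\Sigma$ be the second moment matrix of one row of $H$. For real coefficients $\alpha=(\alpha_{u,j})$ put $A_u(\ell)=\sum_j\alpha_{u,j}e(-\ell j/M)$. Fourier expansion gives
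\[
\sum_{u,j}\alpha_{u,j}\varphi_j(My+b_u^Tz)
=\frac1M\sum_{\ell\ne0}\hat\varphi\Big(\frac\ell M\Big)\,e\Big(\frac{\ell(V+u_0)}M\Big)\sum_{u=1}^DA_u(\ell)\,e\Big(\frac{\ell b_u^Tz}M\Big).
\]
The functions $e(\ell b_u^Tz/M)$ are orthogonal on every axis-parallel cube whose side is a multiple of $M/|\ell|$. One such cube with side at most $1+M/|\ell|$ contains $[0,1]^{d-1}$. Thus
\[
\EXP\Big|\sum_uA_u(\ell)e(\ell b_u^Tz/M)\Big|^2\le(1+M/|\ell|)^{d-1}\sum_u|A_u(\ell)|^2.
\]
Split the frequencies into blocks $\nu M\le\ell<(\nu+1)M$, $\nu\in\Z$. Within a block the variables $e(\ell V/M)$ are orthonormal, and $\sum_\ell\sum_u|A_u(\ell)|^2=M\|\alpha\|^2$. By (\ref{ft}), the contribution of block $\nu$ has $L_2$ norm at most $c(1+\nu^2)^{-1}\|\alpha\|/\sqrt M$. Summing over $\nu$ yields $\|\Sigma\|_{op}\le c/M$.

The rows of $H$ have squared norm at most $D$. Therefore
\[
\EXP\,\mathrm{tr}\big((H^TH)^2\big)\le kD^2+k^2\,\mathrm{tr}(\Sigma^2)\le kD^2+ck^2D/M\le c_5kD^2.
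\]
Let $\sigma_i$ be the singular values of $H$ and $\Psi=\sum_i(\sigma_i^2-K^2D)_+$. Since $(\sigma^2-K^2D)_+\le\sigma^4/(K^2D)$, we have $\EXP\Psi\le c_5kD/K^2$. Choose $K$ so that this is at most $\eta^2kD/2$.

Adding a row increases the eigenvalues of $H^TH$, by at most $D$ in total. So replacing one point changes $\Psi$ by at most $D$, and McDiarmid's inequality gives
\[
\PROB\{\Psi>\eta^2kD\}\le\exp(-\eta^4DM/2).
\]
There are at most $M^{(d-1)D}$ choices of $b_1,\dots,b_D$. Hence, with probability tending to one uniformly in $D$, we have $\Psi\le\eta^2kD$ for all of them. Define $U$ by replacing each $\sigma_i$ with $\min\{\sigma_i,K\sqrt D\}$. Then $\|H-U\|_F^2\le\Psi$, which proves c). \hfill$\Box$

\medskip
Fix a constant $0<\kappa\le w\gamma/(1000r^2K)$. For $b\in\{1,\dots,M\}^{d-1}$ and $\tau\in\{-1,0,1\}^M$ define
\[
\theta=\kappa\sqrt{\frac{kD}n},\qquad m_{b,\tau}(y,z)=\theta\sum_{j=0}^{M-1}\tau_j\varphi_j(My+b^Tz).
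\]
Since $\|(M,b)\|\le\sqrt dM$, this is a ridge function whose profile $g$ satisfies $\|g^{(j)}\|_\infty\le c\theta M^j$ for $j\le q+1$. Consequently
\[
|g^{(q)}(u)-g^{(q)}(v)|\le c\theta M^q\min\{1,M|u-v|\}\le c\theta M^p|u-v|^s.
\]
By (\ref{par}), $\theta\le c\kappa M^{-p}$ with $c$ independent of $\kappa$. We choose $\kappa$ so small that all these profiles are $(p,C)$-smooth.

\subsection{Auxiliary results}

The following lemma shows that a convex set containing rough approximations of ridge functions from $D$ directions fits a fixed proportion of the noise.

\begin{lemma}\label{le2}
Let $H_u=H_{b_u}$, $u=1,\dots,D$, be as in Lemma \ref{le1} c). Let $\K\subset\R^k$ be convex and $\mu\in\R^k$. Let $\Lambda$ be diagonal with entries in $[0,2\sqrt{n/k}]$, all but at most $\gamma k/2$ of which are at least $\frac12\sqrt{n/k}$. Assume that there are independent pairs $(\tau_u,f_u)$, $u=1,\dots,D$, such that:
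\begin{itemize}
\item[(i)] $\tau_u\in\{-1,0,1\}^M$ has independent symmetric coordinates, each nonzero with probability at least $w$.
\item[(ii)] $f_u\in\K$, $|f_u|_2\le5r\theta$ and $f_u=\theta H_u\tau_u+h_u+e_u$, where $h_u$ is bounded and independent of $\tau_u$, and $\EXP|e_u|_1\le2\eta\theta$.
\item[(iii)] $\bar f=\frac1D\sum_uf_u$ satisfies $\|\Lambda(\EXP\bar f-\mu)\|^2\le4r^2\kappa^2k$.
\end{itemize}
For a standard normal vector $\xi$ in $\R^k$ set
\begin{equation}\label{W}
W(f)=\|\xi\|^2-\|\xi-\Lambda(f-\mu)\|^2=2\langle\xi,\Lambda(f-\mu)\rangle-\|\Lambda(f-\mu)\|^2.
\end{equation}
Then $\sup_{f\in\K}W(f)\ge10\kappa^2k$ with probability at least $1-2\exp(-3\kappa^4k)$.
\end{lemma}

\noindent\textbf{Proof.} The assertion depends only on the law of $\xi$, so we may couple $\xi$ with the pairs. Let $G_{u,j}$ be new independent standard normal variables. Put $\zeta_{u,j}=\tau_{u,j}|G_{u,j}|$ if $\tau_{u,j}\ne0$, and $\zeta_{u,j}=G_{u,j}$ otherwise. Then $\zeta$ is standard normal. The matrix $Q=U/(K\sqrt D)$ is a contraction. So, with a further independent standard normal vector $\zeta'$,
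\[
\xi=Q\zeta+(\mathbf 1-QQ^T)^{1/2}\zeta'
\]
is standard normal. Its conditional mean given the pairs is $\sqrt{2/\pi}\sum_uQ_u\tau_u$, where a subscript $u$ denotes the $u$-th block of $M$ columns. The pairs are independent and $\EXP\tau_u=0$, hence
\begin{equation}\label{corr}
\EXP\langle\xi,\Lambda(\bar f-\mu)\rangle=\frac{\sqrt{2/\pi}}{K\sqrt D}\cdot\frac1D\sum_{u=1}^D\EXP\langle(H_u-R_u)\tau_u,\Lambda f_u\rangle.
\end{equation}
Each row of $H_u$ has at most one nonzero entry, of modulus at most one. By Lemma \ref{le1} a),
\[
\EXP\langle H_u\tau_u,\theta\Lambda H_u\tau_u\rangle\ge\theta w\cdot\frac12\sqrt{\frac nk}\cdot\frac{\gamma k}2=\frac{w\gamma}4\theta\sqrt{nk}.
\]
Also $\EXP\langle H_u\tau_u,\Lambda h_u\rangle=0$ and $|\EXP\langle H_u\tau_u,\Lambda e_u\rangle|\le4\eta\theta\sqrt{nk}$. Since $\|\Lambda f_u\|\le10r\theta\sqrt n$ and $\EXP\|R_u\tau_u\|\le\|R_u\|_F$,
\[
\frac1D\sum_u|\EXP\langle R_u\tau_u,\Lambda f_u\rangle|\le10r\theta\sqrt n\cdot\frac{\|R\|_F}{\sqrt D}\le10r\eta\theta\sqrt{nk}.
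\]
We have $14r\eta=w\gamma/8$ and $\theta\sqrt{nk/D}=\kappa k$. So (\ref{corr}) gives
\[
2\EXP\langle\xi,\Lambda(\bar f-\mu)\rangle\ge\frac{w\gamma\kappa k}{8K}\ge125r^2\kappa^2k.
\]
By (iii) and independence,
\[
\EXP\|\Lambda(\bar f-\mu)\|^2\le4r^2\kappa^2k+100r^2\theta^2n/D=104r^2\kappa^2k.
\]
Let $\Delta(\xi)$ be the distance from $\xi$ to $\Lambda(\K-\mu)$. As $\bar f\in\K$, the last two bounds imply $\EXP\Delta^2\le(1-20\kappa^2)k$. The function $\Delta$ is $1$-Lipschitz, so
\[
\PROB\{\Delta^2>(1-15\kappa^2)k\}\le\exp(-3\kappa^4k).
\]
The same bound holds for $\PROB\{\|\xi\|^2<(1-5\kappa^2)k\}$. Finally $\sup_\K W=\|\xi\|^2-\Delta^2$. \hfill$\Box$

\medskip
For Theorem \ref{th2} we need the following result. Here $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ denote the empirical $L_2$ norm and inner product at $X_1,\dots,X_n$.

\begin{lemma}\label{le3}
Let $m$ and all functions in a class $\mathcal F$ be bounded by $L$ in absolute value. With independent random signs $\sigma_i$ put
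\[
\mathcal R_n=\sup_{x_1,\dots,x_n}\EXP\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(x_i)\Big|.
\]
Then for $n\ge2$, with probability at least $1-1/n$, all $f\in\mathcal F$ satisfy
\[
\int|f-m|^2d\PROB_X\le2\|f-m\|_n^2+c\Big((\log n)^3\mathcal R_n^2+\frac{L^2\log n}n\Big).
\]
\end{lemma}

\noindent\textbf{Proof.} Apply Theorem 1 of Srebro, Sridharan and Tewari (2010) to the squared loss and the pairs $(X_i,m(X_i))$, and use $2\sqrt{uv}\le u+v$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}

Take $D=\lceil M^{d-1}(8I)^{-1/r}\rceil$ and $\B=\{1,\dots,M\}^{d-1}$. Let $x_1,\dots,x_k$ be the points of Lemma \ref{le1}. We identify functions with their vectors of values at these points, so that $m_{b,\tau}=\theta H_b\tau$.

\medskip
\noindent\textit{Step 1: A prior.} Let $\pi$ be the following distribution of $\omega=(\bb,\bt)$. The tuple $\bb=(b_1,\dots,b_r)$ is uniform on $\B^r$. Independently of it, $\bt=(\tau_1,\dots,\tau_r)\in\{-1,0,1\}^{rM}$ has independent symmetric coordinates, each nonzero with probability $w$. Put
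\[
m_\omega=\sum_{l=1}^rm_{b_l,\tau_l},\qquad Z_\omega=\{i:m_\omega(x_i)=0\}.
\]
Given $\omega$, let $\PROB\{X=x_i\}=P_i$ be proportional to $1$ for $i\in Z_\omega$ and to $1/D$ otherwise. Let $Y-m_\omega(X)$ be standard normal and independent of $X$. These distributions belong to $\PP$ and do not depend on the problems.

We condition on the auxiliary randomness, which fixes the $I$ problems. We shall find a set of $\omega$ of $\pi$-measure at least $1/2$ for which, with probability $1-o(1)$,
\begin{equation}\label{goal}
\int|T_\beta\hat f-m_\omega|^2d\PROB_X>\frac{\kappa^4k}{16n}\quad\text{for all fits $\hat f$ and all }\beta\ge1.
\end{equation}
Averaging over $\omega$ and over the auxiliary randomness then proves the theorem, by (\ref{par}).

\medskip
\noindent\textit{Step 2: The rankings.} Call $f\in\R^k$ a \emph{proxy} for $\omega$ if
\[
|f-m_\omega|_1\le\eta\theta\quad\text{and}\quad|f|_2\le5r\theta.
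\]
The proxies for $\omega$ form a compact set containing $m_\omega$. For the $t$-th problem let $\K_{t,v}$ be the closure in $\R^k$ of $\{f_\alpha:\pen(\alpha)\le v\}$. Let $\K_t(\omega)$ be the intersection of those $\K_{t,v}$ which contain a proxy for $\omega$, or $\R^k$ if there are none.

The set $\K_t(\omega)$ is convex and symmetric. It contains a proxy for $\omega$, by compactness and because the $\K_{t,v}$ are nested. For fixed $t$ the sets $\K_t(\omega)$ are totally ordered by inclusion. Therefore
\[
F_t(\omega)=\pi\{\omega':\K_t(\omega')\subseteq\K_t(\omega)\}
\]
satisfies $\pi\{F_t\le u\}\le u$ for all $u\ge0$. To see this, consider an $\omega$ with the largest $\K_t(\omega)$ in $\{F_t\le u\}$.

Moreover $\pi\{i\notin Z_\omega\}\le rw=\gamma/8$ for each $i$. By the union bound and Markov's inequality, with $\pi$-probability at least $1/2$,
\begin{equation}\label{good}
F_t(\omega)>\frac1{4I}\quad\text{for all }t,\qquad k-|Z_\omega|\le\frac{\gamma k}2.
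\end{equation}
Fix such an $\omega$ and write $m=m_\omega$, $Z=Z_\omega$.

\medskip
\noindent\textit{Step 3: The sample.} By (\ref{good}), $P_i\in[1/k,2/k]$ on $Z$ and $P_i\in[1/(kD),2/(kD)]$ off $Z$. Let $N_i$ be the number of observations at $x_i$. Since $nP_i\ge cM^{2p}$, Chernoff's bound shows that with probability $1-o(1)$,
\begin{equation}\label{counts}
nP_i/2\le N_i\le2nP_i\qquad(i=1,\dots,k).
\end{equation}
Condition on a design with this property, and let $\Lambda=\mathrm{diag}(\sqrt{N_i})$. This matrix satisfies the assumptions of Lemma \ref{le2}. Off $Z$ we have $N_i\le4n/(kD)=4\kappa^2/\theta^2$, so
\begin{equation}\label{small}
\|\Lambda m\|^2\le4r^2\kappa^2k.
\end{equation}
Let $\xi_i$ be the sum of the noise variables at $x_i$, divided by $\sqrt{N_i}$. Then $\xi$ is standard normal. With $\mu=m$, the quantity $W(f)$ in (\ref{W}) is the residual sum of squares of $m$ minus that of $f$. With probability $1-o(1)$,
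\begin{equation}\label{noise}
\|\xi\|^2\le2k,\qquad\max_i|\xi_i|\le\log n,\qquad|\langle\xi,\Lambda m\rangle|\le k^{3/4}.
\end{equation}

\medskip
\noindent\textit{Step 4: Each $\K_t(\omega)$ fits the noise.} Fix $t$, and let $A$ be the set of parameters which have a proxy in $\K_t(\omega)$. By (\ref{good}), $\pi(A)>1/(4I)$. Hence at least a fraction $1/(8I)$ of the tuples $\bb\in\B^r$ satisfy $\pi(A|\bb)\ge1/(8I)$. The set of these tuples lies in the product of its $r$ coordinate projections. So one projection, say the $l_0$-th, has at least $D$ elements. Choose such tuples $\bb^1,\dots,\bb^D$ with distinct $l_0$-th components.

For $u=1,\dots,D$ let
\[
\rho_u(\bt)=\min\big\{|m_{(\bb^u,\bt)}-m_{(\bb^u,\bt')}|_1:(\bb^u,\bt')\in A\big\}.
\]
Changing the coordinate $(l,j)$ of $\bt$ changes $\rho_u$ by at most $2\theta s_{l,j}$, where $s_{l,j}$ is the fraction of nonzero entries in column $j$ of $H_{b^u_l}$. We have $\sum_js_{l,j}\le1$ and, by Lemma \ref{le1} b), $s_{l,j}\le M^{-1/2}$. McDiarmid's inequality gives
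\[
\frac1{8I}\le\PROB\{\rho_u(\bt)=0\}\le\exp\Big(-\frac{\sqrt M(\EXP\rho_u)^2}{2r\theta^2}\Big).
\]
Thus $\EXP\rho_u\le\theta M^{-1/4}\sqrt{2r\log(8I)}\le\eta\theta$ for large $n$. Let $\psi_u(\bt)\in\K_t(\omega)$ be a proxy for a parameter attaining the minimum in $\rho_u(\bt)$.

Take independent copies $\bt^u$ of $\bt$ and independent random signs $\sigma_u$, and put
\[
f_u=\sigma_u\psi_u(\sigma_u\bt^u).
\]
By symmetry, $f_u\in\K_t(\omega)$. Since $\sigma_u$ is independent of $\sigma_u\bt^u$, we have $\EXP f_u=0$. Furthermore $|f_u|_2\le5r\theta$ and $\EXP|f_u-m_{(\bb^u,\bt^u)}|_1\le2\eta\theta$.

So Lemma \ref{le2} applies, with $\tau_u$ the $l_0$-th component of $\bt^u$ and $h_u$ the sum of the other $r-1$ ridge functions. Its condition (iii) is (\ref{small}). A union bound over $t$ shows that with probability at least $1-2I\exp(-3\kappa^4k)=1-o(1)$,
\begin{equation}\label{over}
\sup_{f\in\K_t(\omega)}W(f)\ge10\kappa^2k\qquad\text{for all }t.
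\end{equation}

\medskip
\noindent\textit{Step 5: No fit is accurate.} Assume (\ref{counts}), (\ref{noise}) and (\ref{over}). Suppose that a fit $\hat f=f_{\hat\alpha}$ of the $t$-th problem and some $\beta\ge1$ violate (\ref{goal}). With $v=\pen(\hat\alpha)$, the vector $\hat f$ maximizes $W$ on $\K_{t,v}$, and $0\in\K_{t,v}$.

We first control the truncation. From $W(\hat f)\ge W(0)$ we get $\|\Lambda\hat f\|\le2\|\xi+\Lambda m\|\le4\sqrt k$. By (\ref{counts}),
\[
\max_{i\in Z}\hat f(x_i)^2\le\frac{32k^2}n,\qquad|\hat f|_2^2\le\frac{32kD}n=\frac{32\theta^2}{\kappa^2}.
\]
The first bound tends to zero by (\ref{par}), because $p>1/2$. Hence $h=\hat f-T_\beta\hat f$ vanishes on $Z$. Since $|y-T_\beta y|\le y^2$, and since $\sqrt{N_i}\le2\kappa/\theta$ off $Z$,
\[
|h|_1\le\frac{32\theta^2}{\kappa^2}=o(\theta),\qquad
|\langle\xi,\Lambda h\rangle|\le\log n\cdot\frac{2\kappa}\theta\cdot k|h|_1=o(k).
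\]
The failure of (\ref{goal}) gives
\[
|T_\beta\hat f-m|_2\le\kappa\theta/4,\qquad\|\Lambda(T_\beta\hat f-m)\|^2\le\kappa^4k/8.
\]
As $\kappa\le\eta$, it follows that $|\hat f-m|_1\le\eta\theta$ for large $n$. By the Cauchy--Schwarz inequality it also follows that
\begin{equation}\label{under}
W(\hat f)\le\kappa^2k+o(k)-\|\Lambda(\hat f-m)\|^2.
\end{equation}
On the other hand, $W(\hat f)\ge W(0)\ge-4r^2\kappa^2k-o(k)$ by (\ref{small}) and (\ref{noise}). So $\|\Lambda(\hat f-m)\|^2\le8r^2\kappa^2k$. As $N_i\ge n/(2kD)$, this yields $|\hat f-m|_2\le4r\theta$, and hence $|\hat f|_2\le5r\theta$.

Thus $\hat f$ is a proxy for $\omega$, and so $\K_t(\omega)\subseteq\K_{t,v}$. Now (\ref{over}) gives $W(\hat f)\ge10\kappa^2k$, contradicting (\ref{under}). This proves (\ref{goal}). \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

For $0<u\le1$, the $(p,C)$-smooth functions on $[-\sqrt d,\sqrt d]$ have metric entropy at most $cu^{-1/p}$ at scale $u$ in the supremum norm (Kolmogorov and Tikhomirov (1959)). Discretizing the directions adds $c\log(2/u)$. Hence $\Sp$ is uniformly bounded and has entropy at most $c\max\{u,\epsilon\}^{-1/p}$ at scale $u$. Put
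\[
\chi_n=\frac1{\sqrt n}\int_0^1\max\{u,\epsilon\}^{-1/(2p)}du\le c\cdot
\begin{cases}n^{-1/2}&\text{if }p>1/2,\\ n^{-1/2}\log n&\text{if }p=1/2,\\ \epsilon^2&\text{if }p<1/2.\end{cases}
\]
The estimate lies in the convex hull of $\Sp\cup(-\Sp)$. By Dudley's bound this hull has $\mathcal R_n\le c\chi_n$. So the remainder in Lemma \ref{le3} is $o(\epsilon^2)$, and it suffices to bound $\EXP\|m_n-m\|_n^2$.

Condition on the design. The variables $\xi_i=Y_i-m(X_i)$ are independent, centered and uniformly sub-Gaussian. Some $\Sp_t$ contains an $f^*$ within $2\epsilon$ of $m$. By the definition of $m_n$,
\begin{equation}\label{basic}
\|m_n-m\|_n^2\le4\epsilon^2+2\langle\xi,m_n-f^*\rangle_n.
\end{equation}
The last term is at most $4\max_{f\in\Sp}|\langle\xi,f\rangle_n|$, whose expectation is at most $c\chi_n$. This proves the assertions for $p\le1/2$.

Let $p>1/2$. As in Braun, Kohler and Krzy\.zak (2019), we compensate for inexact directions by local polynomials. For a cap with center $b$, partition $\R^d$ into boxes with side $1/M$ along $b$ and sides $1/(M\varrho)$ orthogonal to $b$. At most $cM(1+M\varrho)^{d-1}\le ck$ boxes meet the cube. For $a$ in the cap, $a^Tx$ varies by at most $c/M$ on each box. By Taylor's formula, $g(a^Tx)$ is there within $cM^{-p}$ of a polynomial in $x$ of degree $q$. Since $\epsilon\le cM^{-p}$, every element of $\Sp_t$ is therefore within $cM^{-p}$ of a linear space $V_t$ of dimension at most $ck$.

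Let $\Pi_t$ be the orthogonal projection in $\R^n$ onto the value vectors of $V_t+\R f^*$. Set
\[
\Gamma_1=\max_t\|\Pi_t\xi\|_n,\qquad\Gamma_2=\max_t\max_{f\in\Sp_t}|\langle\xi,(\mathbf 1-\Pi_t)f\rangle_n|.
\]
Then $\langle\xi,m_n-f^*\rangle_n\le\Gamma_1\|m_n-f^*\|_n+\Gamma_2$, and (\ref{basic}) implies
\[
\|m_n-m\|_n^2\le c(\epsilon^2+\Gamma_1^2+\Gamma_2).
\]
The unit sphere in the range of $\Pi_t$ has a $1/2$-net with at most $5^{ck}$ points. Hence $\EXP\Gamma_1^2\le c(k+\log I)/n\le ck/n$. The vectors $(\mathbf 1-\Pi_t)f$ in $\Gamma_2$ have empirical norm at most $cM^{-p}$, and projections do not increase distances. So Dudley's bound gives
\[
\EXP\Gamma_2\le\frac c{\sqrt n}\int_0^{cM^{-p}}\sqrt{\log(2I)+u^{-1/p}}\,du\le c\frac{M^{1/2-p}}{\sqrt n}.
\]
The assertion follows from (\ref{par}) and $\epsilon^2\le\delta_n(I)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

Without symmetry, the average of the approximating functions need not be zero. We therefore place the design where the regression function crosses this average.

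Take $I=1$, $\B=\{1,\dots,M\}^{d-1}$ and $D=M^{d-1}-1$. Choose a constant $u_1\in(0,1/2)$ such that $u_0\pm u_1\in(0,1)$, $u_1\|\varphi'\|_\infty\le\eta$ and $\varphi(u_0-u_1)\varphi(u_0+u_1)<0$. Put
\[
\eta'=\min\{\eta,|\varphi(u_0-u_1)|,|\varphi(u_0+u_1)|\}.
\]

\noindent\textit{Step 1: The most expensive ridge function.} Let $\K_v$ be the closure of $\{f_\alpha:\pen(\alpha)\le v\}$ in the supremum norm on $[-1,1]^d$. For $b\in\B$ and $\tau\in\{-1,1\}^M$ let $S_{b,\tau}$ be the set of $v\in\R$ for which $\K_v$ misses the closed ball of radius $\eta'\theta$ about $m_{b,\tau}$. These finitely many sets are closed downwards, hence nested. Let $S=S_{b^*,\tau^*}$ be the largest, and put $m=m_{b^*,\tau^*}$.

The convex set $\bigcup_{v\in S}\K_v$ misses the ball about $m$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ of total variation one with $\int(f-m)d\nu\ge\eta'\theta$ on this set. (If the set is empty, any such $\nu$ will do.) Thus
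\begin{equation}\label{sep}
\int|f-m|^2d|\nu|\ge(\eta'\theta)^2\qquad(f\in\K_v,\ v\in S).
\end{equation}
The sets $\K_v$ with $v\notin S$ are nested, lie in a finite-dimensional space, and meet all the balls. By compactness there are functions $f_{b,\tau}$ belonging to all of them, with $\|f_{b,\tau}-m_{b,\tau}\|_\infty\le\eta'\theta$. If $S=\R$, take $f_{b,\tau}=m_{b,\tau}$.

Let $f_0$ be the average of the $f_{b,\tau}$ over all $b\ne b^*$ and all $\tau$. It is continuous. Since the $m_{b,\tau}$ average to zero, $\|f_0\|_\infty\le\eta'\theta$.

\medskip
\noindent\textit{Step 2: The design.} Apply Lemma \ref{le1} to $\{b-b^*:b\in\B,\ b\ne b^*\}$ to obtain points $(y_i,z_i)$. Choose $y_i'\in[-1/2,1/2]$ congruent to $y_i-(b^*)^Tz_i/M$ modulo one. Then
\[
m_{b,\tau}(y_i',z_i)=\theta(H_{b-b^*}\tau)_i\quad(b\ne b^*),\qquad
m(y_i'+u/M,z_i)=\pm\theta\varphi(u_0+u)\quad(|u|\le u_1),
\]
where the sign depends only on $i$. By the intermediate value theorem there is a point $x_i=(y_i'+u/M,z_i)$ with $|u|\le u_1$ and $m(x_i)=f_0(x_i)$. These points are distinct and lie in the cube. By the choice of $u_1$,
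\begin{equation}\label{move}
|f_{b,\tau}(x_i)-\theta(H_{b-b^*}\tau)_i|\le2\eta\theta\qquad(b\ne b^*).
\end{equation}
With probability $1-1/(2D)$, let $X$ be uniform on $\{x_1,\dots,x_k\}$ and add standard normal noise to $m(X)$. Otherwise draw $X$ from $|\nu|$ and set $Y=m(X)$. This distribution belongs to $\PP$.

\medskip
\noindent\textit{Step 3: Conclusion.} Let $N_i$ count the observations of the first kind at $x_i$, and let $N_0$ count those of the second kind. With probability $1-o(1)$ we have $n/(4k)\le N_i\le2n/k$ for $i=1,\dots,k$, and $N_0\le n/D$. Condition on such a design. Define $\Lambda$, $\xi$ and $W$ from the observations of the first kind, as in the proof of Theorem \ref{th1}.

Apply Lemma \ref{le2} to the convex hull of the $f_{b,\tau}$, restricted to the $x_i$. Here $b_1,\dots,b_D$ enumerate $\B\setminus\{b^*\}$, $H_u=H_{b_u-b^*}$, the $\tau_u$ are uniform on $\{-1,1\}^M$, $f_u=f_{b_u,\tau_u}$ and $h_u=0$. Condition (ii) follows from (\ref{move}). Condition (iii) holds because $\EXP\bar f=f_0=m$ at the $x_i$. So with probability $1-o(1)$ we have $\|\xi\|^2\le2k$, and some $f$ in this hull has $W(f)\ge10\kappa^2k$. Since $\|f-m\|_\infty\le3\theta$, the residual sum of squares of $f$ on the observations of the second kind is at most $9\theta^2n/D=9\kappa^2k$.

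Let $\hat f=f_{\hat\alpha}$ be any fit and $v=\pen(\hat\alpha)$. If $v\in S$, then by (\ref{sep}) its $L_2$ error is at least
\[
\frac{(\eta'\theta)^2}{2D}=\frac{(\eta'\kappa)^2k}{2n}.
\]
If $v\notin S$, then $f\in\K_v$, so the empirical risk of $\hat f$ is at most that of $f$. Consequently
\[
\kappa^2k\le W(\hat f)\le2\|\xi\|\cdot\|\Lambda(\hat f-m)\|.
\]
This gives $\|\Lambda(\hat f-m)\|^2\ge\kappa^4k/8$. Since $\PROB\{X=x_i\}\ge1/(2k)\ge N_i/(4n)$, the $L_2$ error is at least $\kappa^4k/(32n)$. In both cases the assertion follows from (\ref{par}). \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Ba} Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \textit{J. Mach. Learn. Res.} \textbf{18}(19).
\bibitem{Be} Bellec, P. C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.
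\bibitem{BKK} Braun, A., Kohler, M. and Krzy\.zak, A. (2019). Analysis of the rate of convergence of neural network regression estimates which are easy to implement. arXiv:1912.05436.
\bibitem{CM} Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \textit{Ann. Statist.} \textbf{50}. arXiv:1903.10603.
\bibitem{Cy} Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. \textit{Math. Control Signals Systems} \textbf{2}, 303--314.
\bibitem{FoS} Foygel, R. and Srebro, N. (2011). Fast-rate and optimistic-rate error bounds for L1-regularized regression. arXiv:1108.0373.
\bibitem{FS} Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. \textit{J. Amer. Statist. Assoc.} \textbf{76}, 817--823.
\bibitem{GL} Ga\"iffas, S. and Lecu\'e, G. (2007). Optimal rates and adaptation in the single-index model using aggregation. \textit{Electron. J. Stat.} \textbf{1}, 538--573.
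\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \textit{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem{HS} Hayakawa, S. and Suzuki, T. (2020). On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. \textit{Neural Networks} \textbf{123}, 343--361.
\bibitem{KT} Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \textit{Uspekhi Mat. Nauk} \textbf{14}(2), 3--86.
\bibitem{PN} Parhi, R. and Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. \textit{IEEE Trans. Inform. Theory} \textbf{69}, 1125--1140.
\bibitem{Pi} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \textit{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\bibitem{SST} Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. \textit{Adv. Neural Inf. Process. Syst.} \textbf{23}. Full version: arXiv:1009.3896.
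\bibitem{St} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \textit{Ann. Statist.} \textbf{10}, 1040--1053.
\bibitem{Te} Temlyakov, V. N. (1998). Nonlinear Kolmogorov widths. \textit{Math. Notes} \textbf{63}, 785--795.
\bibitem{ZWJ} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \textit{Electron. J. Stat.} \textbf{11}, 752--799.
\end{thebibliography}

\end{document}
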